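\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Wp}{\mathsf{W}_p}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\sep}{\operatorname{sep}}
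\newcommand{\Ham}{\operatorname{Ham}}

\title{Beyond the Plug-in Rate in Robust Estimation\\ under the Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution from a known family is to be estimated in $p$-Wasserstein distance from $n$ samples, an $\eps$-fraction of which an adversary has replaced. Nietert, Cummings, and Goldfeld bounded the minimax risk by the resilience of the family plus the error of the clean empirical measure. We improve both terms, for every $p\geq1$ and on every Polish metric space. Our estimator minimizes a partial optimal transport (POT) distance that sees the data only through a prescribed family of critics. Its risk bound never exceeds the earlier one by more than an absolute constant. For families on $[0,1]^d$, $d>2p$, with metric entropy of order $\eta^{-\gamma}$ at scale $\eta$, the sampling term drops from $n^{-1/d}$ to $n^{-1/(2p+\gamma(1-2p/d))}$. This rate is optimal, even over families whose risk without corruptions is exponentially small. We also determine the robust minimax risk, up to constants and for all $p$, over Besov densities that are bounded below on the torus of dimension $d\geq3$.
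\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be drawn independently from a distribution $\mu$ on a metric space $(\cX,\sd)$, and let $\hat\mu_n$ be their empirical measure. An adversary inspects the sample and replaces at most $\eps n$ points, leaving us with the empirical measure $\tilde\mu_n$. Knowing that $\mu$ lies in a family $\cG$, we wish to recover it under the $p$-Wasserstein distance $\Wp$. Write $R_{p,n}(\cG,\eps)$ for the minimax risk and $R_{p,\infty}(\cG,\eps)$ for its population-limit counterpart. The main theorem of Nietert, Cummings, and Goldfeld \cite[Section 4.2]{NCG} states that, if $\eps\leq0.49$ and every member of $\cG$ is $(\rho,2\eps)$-resilient, then
\begin{equation}\label{eq:NCG}
R_{p,\infty}(\cG,\eps/4)+R_{p,n}(\cG,0)\ \lesssim\ R_{p,n}(\cG,\eps)\ \lesssim\ \rho+\sup_{\mu\in\cG}\E\,\Wp(\hat\mu_n,\mu).
\end{equation}
The upper bound comes from minimum distance estimation (MDE) under a POT distance. It is sharp for large families defined by tail bounds, but it gains nothing when $\cG$ is small. As soon as $\cG$ contains one bounded density on $\R^d$, the plug-in term on the right is of order at least $n^{-1/d}$.

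\subsection{Our Contributions}

We weaken the POT distance so that it compares the data with a candidate only through a family of bounded test functions, which we call critics. Let $\eta_k(\cG)$ be the smallest radius at which $e^k$ balls cover $\cG$ in $\Wp$. Under the hypotheses of \eqref{eq:NCG}, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:intro}
R_{p,n}(\cG,\eps)\ \lesssim\ \rho+\inf_{1\leq k\leq\infty}\Big\{\eta_k(\cG)+\sup_{\mu\in\cG}\Gamma_{n,2k}(\mu)\Big\}
\end{equation}
with an absolute constant. Here $\Gamma_{n,k}(\mu)\leq\E\,\Wp(\hat\mu_n,\mu)$ is the part of the sampling error that $e^k$ critics can detect. The choice $k=\infty$ recovers the upper bound in \eqref{eq:NCG}. The theorem also replaces resilience by a weaker condition, under which $\rho$ can be polynomially smaller.

Theorem~\ref{thm:gamma} bounds $\Gamma_{n,k}(\mu)$ on any metric space by a chaining sum that stops at $k$ points, whatever the sample size. On $[0,1]^d$ with $d>2p$, the sum is of order $(k/n)^{1/(2p)}k^{-1/d}$. Hence, for $0<\gamma\leq d$,
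\[
\eta_k(\cG)\lesssim k^{-1/\gamma}\quad\Longrightarrow\quad R_{p,n}(\cG,\eps)\lesssim\eps^{1/p}+n^{-\frac{1}{2p+\gamma(1-2p/d)}}.
\]
The family of all distributions on the cube has $\gamma=d$, and every smaller exponent gives a polynomial improvement. No convexity, smoothness, or density assumption is needed. Theorem~\ref{thm:lower} shows that this rate is optimal. It also shows that the lower bound in \eqref{eq:NCG} can be polynomially loose, so the plug-in term cannot simply be replaced by $R_{p,n}(\cG,0)$.

Finally, Theorem~\ref{thm:smooth} settles the case of smooth densities bounded below, a regime that \cite{NCG} leave open. For Lipschitz densities on the three-dimensional torus under $\W_2$, for instance, the upper bound in \eqref{eq:NCG} is at best $\eps^{5/6}+n^{-1/3}$, while ours is $\eps^{7/8}+n^{-2/5}$.

Section~\ref{sec:prelim} collects the facts about POT that we use. Section~\ref{sec:structure} introduces the weakened distance, Section~\ref{sec:robust} states the risk bounds, and Section~\ref{sec:proofs} contains the proofs.

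\subsection{Related Work}

After \cite{NCG}, Nietert, Goldfeld, and Shafiee \cite{NGS} gave an efficient algorithm for $\W_1$ under a covariance bound, and Xu, Chen, and Huang \cite{XCH} studied sample selection under a structured contamination model. Both methods return the empirical measure of a subsample, so they cannot beat $n^{-1/d}$ on a bounded density.

Estimation by pairwise tests over a net goes back to Le Cam \cite{LeCam}, Birg\'e \cite{Birge}, and Yatracos \cite{Yatracos}. Chen, Gao, and Ren \cite{CGR} used it under Huber contamination, and Baraud \cite{Baraud} treated losses that include $\W_1$. The closest precedents for our critics are in Chae \cite{Chae} and St\'ephanovitch, Aamari, and Levrard \cite{SAL}, who use the optimal $\W_1$ potentials between finitely many smooth generators. That device relies on $\W_1$ being a norm of the difference of two measures, which fails for $p>1$. We construct critics for all $p$ from the POT dual of \cite{NCG}. The general plan of weakening the distance in MDE is due to Zhu, Jiao, and Steinhardt \cite{ZJS}. Our analysis of $\Gamma_{n,k}$ combines an information bound for selected statistics, in the spirit of Russo and Zou \cite{RZ}, with multiscale transport as in \cite{Dudley,WB}.

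For smooth densities without corruptions, the minimax rate is due to Niles-Weed and Berthet \cite{NWB}. Uppal, Singh, and P\'oczos \cite{USP} studied Huber contamination under Besov integral probability metrics, up to logarithmic factors. Their results cover $\W_1$. For the metrics that correspond to $\Wp$ with $p>d/(d-1)$, their bounds over H\"older classes differ polynomially in $\eps$ \cite[Eq.~(18)]{USP}. The exponent in Theorem~\ref{thm:smooth} agrees with their lower bound.

\section{Preliminaries}\label{sec:prelim}

Throughout, $(\cX,\sd)$ is complete and separable, $1\leq p<\infty$, and $0\leq\eps\leq0.49$. We write $\cP_p(\cX)$ for the probability measures with finite $p$th moment, a separable space under $\Wp$, and we take $\cG\subseteq\cP_p(\cX)$. We set $\mu(f)=\int f\,d\mu$, $\|\xi\|_\tv=\frac12|\xi|(\cX)$, and $\osc f=\sup f-\inf f$. The distance $\Wp$ is also used between positive measures of equal mass. Subtracting their shared mass cannot decrease it. Constants hidden by $\lesssim$ never depend on $n$, $k$, or $\eps$. Unless called absolute, they may depend on the other parameters of the statement.

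\subsection{Partial Optimal Transport}

The partial distance $\Wp^\eps(\mu,\nu)$ is the minimum of $\Wp(\mu_-,\nu_-)$ over positive measures $\mu_-\leq\mu$ and $\nu_-\leq\nu$ of mass $1-\eps$. We use three results from \cite[Section 3]{NCG}. For $\eps_1,\eps_2\geq0$ with $\eps_1+\eps_2\leq1$,
\begin{align}
\Wp^{\eps_1}(\mu,\nu)&=\min\{\Wp(\beta,\nu):\|\beta-\mu\|_\tv\leq\eps_1\},\label{eq:tv}\\
\Wp^{\eps_1+\eps_2}(\mu,\nu)&\leq\Wp^{\eps_1}(\mu,\kappa)+\Wp^{\eps_2}(\kappa,\nu),\label{eq:tri}\\
\Wp^{\eps_1}(\mu,\nu)^p&=\sup_{\varphi\in C_b(\cX)}\ \nu(\varphi)+\mu(\varphi^c)-\eps_1\osc\varphi,\label{eq:dual}
\end{align}
where $\beta$ ranges over probability measures and $\varphi^c(y)=\inf_x\{\sd(x,y)^p-\varphi(x)\}$. For $\eps_1=0$, the last identity is Kantorovich duality.

\subsection{Resilience and Entropy}

A distribution $\mu$ is \emph{$(\rho,\eps)$-resilient} if $\Wp(\mu,\mu')\leq\rho$ for every probability measure $\mu'\leq\mu/(1-\eps)$. We need only the following consequence of resilience.

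\begin{definition}[Identifiability]
A family $\cG$ is \emph{$(\rho,K,\eps)$-identifiable} if
\[
\Wp(\mu,\nu)\leq\rho+K\,\Wp^{2\eps}(\mu,\nu)\qquad\text{for all }\mu,\nu\in\cG.
\]
\end{definition}

Normalizing the optimal $\mu_-$ and $\nu_-$ shows that a family of $(\rho,2\eps)$-resilient distributions is $(2\rho,(1-2\eps)^{-1/p},\eps)$-identifiable. This is the modulus bound of \cite{NCG}, and here $K\leq50$. On a bounded space, every family is identifiable with $K=1$ and $\rho=(2\eps)^{1/p}\diam(\cX)$.

For $k\geq1$, the \emph{entropy number} $\eta_k(\cG)$ is the infimum of those $\eta$ for which at most $e^k$ closed $\Wp$-balls of radius $\eta$ cover $\cG$. When $k=\infty$, ``at most $e^k$'' means ``countably many,'' so $\eta_\infty(\cG)=0$.

\section{Structure of POT with Restricted Critics}\label{sec:structure}

A \emph{critic} is a Borel function $f:\cX\to[0,1]$. For a countable family $\cF$ of critics and $\alpha,\mu\in\cP_p(\cX)$, define
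\begin{equation}\label{eq:weak}
\Wp^{\eps,\cF}(\alpha\|\mu)=\sup_{f\in\cF}\ \inf\big\{\Wp(\beta,\mu):\beta\in\cP_p(\cX),\ \beta(f)\geq\alpha(f)-\eps\big\},
\end{equation}
with $\sup\emptyset=0$. In \eqref{eq:tv}, the measure $\beta$ must match the first argument up to $\eps$ on all critics at once. In \eqref{eq:weak}, it answers to one member of $\cF$ at a time. The next lemma shows that a single critic suffices for each pair of hypotheses. Proofs for this section are in Section~\ref{prf:structure}.

\begin{lemma}[Separation by one critic]\label{lem:sep}
Let $\mu,\nu\in\cP_p(\cX)$ and $0\leq2\lambda<\Wp^{2\eps}(\mu,\nu)$. There is a critic $f$ such that $\beta'(f)-\beta(f)>2\eps$ whenever $\Wp(\beta,\mu)\leq\lambda$ and $\Wp(\beta',\nu)\leq\lambda$.
\end{lemma}

Applied to the pairs in a net, this lemma preserves the two properties of POT on which MDE depends.

\begin{proposition}[Basic properties]\label{prop:basic}\leavevmode
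\begin{enumerate}
\item \emph{Insensitivity to corruptions.} The map $\mu\mapsto\Wp^{\eps,\cF}(\alpha\|\mu)$ is $1$-Lipschitz under $\Wp$. If $\|\tilde\alpha-\alpha\|_\tv\leq\eps$, then $\Wp^{\eps,\cF}(\tilde\alpha\|\mu)\leq\Wp^{0,\cF}(\alpha\|\mu)\leq\Wp(\alpha,\mu)$.
\item \emph{Approximate triangle inequality.} If $\eta>\eta_k(\cG)$, there is a family $\cF$ of at most $e^{2k}$ critics such that, for all $\mu,\nu\in\cG$ and $\alpha\in\cP_p(\cX)$,
\[
\Wp^{2\eps}(\mu,\nu)\leq2\max\big\{\Wp^{\eps,\cF}(\alpha\|\mu),\,\Wp^{\eps,\cF}(\alpha\|\nu)\big\}+6\eta.
\]
\end{enumerate}
\end{proposition}

The benefit of having few critics is that they miss most of the sampling error. Define
\[
\Gamma_{n,k}(\mu)=\sup_{|\cF|\leq e^k}\E\,\Wp^{0,\cF}(\hat\mu_n\|\mu)\ \leq\ \E\,\Wp(\hat\mu_n,\mu).
\]

\begin{theorem}[Detectable sampling error]\label{thm:gamma}
Let $1\leq k<\infty$ and $\mu\in\cP_p(\cX)$.
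\begin{enumerate}
\item[(a)] Fix $r\in[p,2p]$, put $\tau=1/p-1/r$, and let $Q_m=\inf_{|S|\leq m}\|\sd(\cdot,S)\|_{L^r(\mu)}$. Then, with an absolute constant,
\[
\Gamma_{n,k}(\mu)\lesssim\sum_{j\geq0:\ 2^j\leq k}(2^j/n)^{\tau}\,Q_{2^j}.
\]
\item[(b)] If $p\leq2$, $d\geq3$, and $\mu$ has a density with values in $[1/b,b]$ on $[0,1]^d$ or on the torus $\T^d=\R^d/\mathbb Z^d$, then $\Gamma_{n,k}(\mu)\lesssim(k/n)^{1/2}k^{-1/d}$.
\item[(c)] If $\Wp(\alpha,\mu)^2\leq2\sigma^2\KL(\alpha\|\mu)$ for all $\alpha$, then $\Gamma_{n,k}(\mu)\leq5\sigma\sqrt{k/n}$.
\end{enumerate}
\end{theorem}

All three parts follow from one observation. Whatever $e^k$ critics detect in $\hat\mu_n$ is still present in its conditional mean given about $k$ nats of information on the sample.

\section{Robust Estimation under $\Wp$}\label{sec:robust}

\paragraph{Error and risk.}
We use the model of \cite{NCG}. The risk $R_{p,n}(\sT,\mu,\eps)$ of an estimator $\sT$ is the supremum of $\E\,\Wp(\sT(\tilde\mu_n),\mu)$ over all, possibly randomized, adversaries that change at most $\eps n$ samples. The minimax risk is $R_{p,n}(\cG,\eps)=\inf_\sT\sup_{\mu\in\cG}R_{p,n}(\sT,\mu,\eps)$. In the population limit $R_{p,\infty}$, the estimator instead observes an arbitrary distribution $\tilde\mu$ with $\|\tilde\mu-\mu\|_\tv\leq\eps$.

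\paragraph{The estimator.}
Fix $\delta>0$ and $k\in[1,\infty]$ with $\eta_k(\cG)<\infty$. Take $\cF$ from Proposition~\ref{prop:basic} with $\eta=\eta_k(\cG)+\delta$. Let $\sT_k^\delta(\tilde\mu_n)$ minimize
\[
\nu\mapsto\Wp^{\eps,\cF}(\tilde\mu_n\|\nu)
\]
over $\cG$ up to an additive error $\delta$. The objective is Lipschitz in $\nu$, so a measurable choice can be made from a countable dense subset of $\cG$. Proofs for this section are in Section~\ref{prf:robust}.

\subsection{Finite-Sample Guarantees}

\begin{theorem}[Finite-sample risk]\label{thm:main}
Let $\cG$ be $(\rho,K,\eps)$-identifiable. For every $n\geq1$ and $\mu\in\cP_p(\cX)$,
\[
R_{p,n}(\sT_k^\delta,\mu,\eps)\leq\rho+K\big(6\eta_k(\cG)+2\Gamma_{n,2k}(\mu)+8\delta\big)+(2K+1)\inf_{\nu\in\cG}\Wp(\mu,\nu).
\]
In particular, \eqref{eq:intro} holds with an absolute constant for every family of $(\rho,2\eps)$-resilient distributions.
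\end{theorem}

Let $\cG_q(\sigma)$ be the family of distributions with $\E_\mu\,\sd(X,x_0)^q\leq\sigma^q$ for some $x_0$. It is resilient with $\rho\lesssim\sigma\eps^{1/p-1/q}$, and on $\R^d$ its sampling term in \eqref{eq:NCG} is $n^{-1/d}$ when $1/d<\min\{1/(2p),\,1/p-1/q\}$ \cite{NCG}. Part (a) below improves that rate throughout this range for every subfamily with entropy exponent $\gamma<d$.

\begin{corollary}[Concrete risk bounds]\label{cor:concrete}
Let $\cG\subseteq\cP_p(\R^d)$ be $(\rho,K,\eps)$-identifiable.
\begin{enumerate}
\item[(a)] Suppose that $\cG\subseteq\cG_q(\sigma)$ and $\eta_k(\cG)\lesssim k^{-1/\gamma}$ for all $k\geq1$, where $0<\gamma\leq d$. If $1/d<\tau\leq1/(2p)$ and $\tau<1/p-1/q$, then
\[
R_{p,n}(\cG,\eps)\lesssim\rho+n^{-\frac{\tau}{1+\gamma(\tau-1/d)}}.
\]
\item[(b)] Suppose that $d>2p$ and that $\cG$ consists of densities on $[0,1]^d$ bounded by $b$. Then
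\[
R_{p,n}(\cG,\eps)\lesssim\rho+\min_{1\leq m\leq n}\Big\{R_{p,m}(\cG,0)+(m/n)^{\frac1{2p}}m^{-\frac1d}\Big\}.
\]
\end{enumerate}
\end{corollary}

In the setting of (b), if any estimator attains $o(n^{-1/d})$ on clean data, then our sampling term is $o(n^{-1/d})$ under contamination.

\begin{example}[Parametric generators]
Let $\cG$ consist of the laws of $g_\theta(Z)$, where $Z$ is a standard Gaussian vector and $\theta$ lies in the unit ball of $\R^P$. Suppose that each $g_\theta$ is $L$-Lipschitz and that $\|g_\theta(Z)-g_{\theta'}(Z)\|_{L^2}\leq L\|\theta-\theta'\|$. Talagrand's inequality \cite{Talagrand} passes to Lipschitz images, so Theorem~\ref{thm:gamma}(c) applies with $p=2$ and $\sigma=L$. The same inequality gives resilience with $\rho\lesssim L\sqrt\eps$. Since $\eta_k(\cG)\leq L/n$ for $k=P\log(3n)$,
\[
R_{2,n}(\cG,\eps)\lesssim L\sqrt\eps+L\sqrt{P\log(3n)/n}.
\]
The constant is absolute, so neither the latent nor the ambient dimension enters.
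\end{example}

\begin{remark}[Identifiability is necessary]
Suppose that a population-limit estimator has error at most $\rho+K\inf_{\nu\in\cG}\Wp(\mu,\nu)$ for every $\mu\in\cP_p(\cX)$. Given $\mu,\nu\in\cG$, take $\beta$ optimal in \eqref{eq:tv} at level $2\eps$. The observation $(\mu+\beta)/2$ is consistent with both $\mu$ and $\beta$, so $\Wp(\mu,\nu)\leq2\rho+(K+1)\Wp^{2\eps}(\mu,\nu)$. Thus any such guarantee forces identifiability.
\end{remark}

\subsection{Matching Lower Bounds}

\begin{theorem}[Optimality]\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(a)] Let $d>2p$, $0<\gamma\leq d$, and $a=(2p+\gamma(1-2p/d))^{-1}$. For every $n$ and $\eps$, there is a family $\cG$ of distributions on $[0,1]^d$ with $\eta_k(\cG)\lesssim k^{-1/\gamma}$ for all $k\geq1$ such that
\[
R_{p,n}(\cG,\eps)\asymp\eps^{1/p}+n^{-a}\qquad\text{and}\qquad R_{p,n}(\cG,0)\leq\sqrt d\,e^{-n\eps/2}.
\]
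\item[(b)] Let $\cX$ be compact, and let $\sep_m$ be the largest possible minimum distance among $2m$ points of $\cX$. For $1\leq k\leq n$, put $M=\max_{1\leq m\leq k}(m/n)^{1/(2p)}\sep_m$. Then, with absolute constants,
\[
\eps^{1/p}\diam(\cX)+M\ \lesssim\ \sup_{|\cG|\leq e^k}R_{p,n}(\cG,\eps)\ \lesssim\ \eps^{1/p}\diam(\cX)+M\log(2k).
\]
\end{enumerate}
\end{theorem}

Take $\eps=n^{-3/4}$ in (a). The lower bound in \eqref{eq:NCG} is then $O(n^{-3/(4p)})$, whereas the risk is of order $n^{-a}$ with $a<1/(2p)$. So the robust risk is not in general comparable to the sum of the population-limit and clean risks.

\subsection{Smooth Densities}

For smooth densities, that sum does give the risk. Let $\cB$ be the family of probability densities $f\geq1/2$ on $\T^d$ with $\|f-1\|_{B^s_{r,\infty}}\leq L$, where $L>0$. The case $r=\infty$ is the H\"older--Zygmund class.

\begin{theorem}[Minimax risk for smooth densities]\label{thm:smooth}
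Let $d\geq3$, $\max\{p,2\}\leq r\leq\infty$, and $t=s-d/r>0$. Then
\[
R_{p,n}(\cB,\eps)\asymp\omega_p(\eps)+n^{-\frac{s+1}{2s+d}},\qquad
\omega_p(\eps)=\begin{cases}
\eps,&p<\frac d{d-1},\\[1mm]
\eps\log^{1/p}(1/\eps),&p=\frac d{d-1},\\[1mm]
\eps^{\frac{t+1+d/p}{t+d}},&p>\frac d{d-1}.
\end{cases}
\]
For $p\leq2$, the rate is attained by $\sT_k^\delta$ with $k=n^{d/(2s+d)}$ and $\delta=1/n$.
\end{theorem}

For $p>2$ we use MDE under a smoothed and linearized partial distance. Deleting a ball from the uniform distribution shows that the resilience of $\cB$ is of order at least $\eps^{1/p+1/d}$. Both terms of the upper bound in \eqref{eq:NCG} are therefore polynomially suboptimal for $\cB$ when $p>d/(d-1)$.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:structure}}\label{prf:structure}

\subsubsection{Proof of Lemma~\ref{lem:sep}}

By \eqref{eq:dual}, some $\varphi\in C_b(\cX)$ satisfies $\nu(\varphi)+\mu(\varphi^c)-(2\lambda)^p>2\eps\osc\varphi$. Define
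\[
F(z)=\sup_{x\in\cX}\big\{\varphi(x)-2^{p-1}\sd(x,z)^p\big\}.
\]
This function is lower semicontinuous, and $\varphi\leq F\leq\sup\varphi$. Since
$\varphi(x)+\varphi^c(y)\leq\sd(x,y)^p\leq2^{p-1}\big(\sd(x,z)^p+\sd(z,y)^p\big)$, we have
\[
\varphi(x)-2^{p-1}\sd(x,z)^p\ \leq\ F(z)\ \leq\ 2^{p-1}\sd(z,y)^p-\varphi^c(y)\qquad\text{for all }x,y,z.
\]
Integrate the left inequality against an optimal coupling of $\nu$ and $\beta'$, and the right one against an optimal coupling of $\beta$ and $\mu$. This gives
\[
\beta'(F)-\beta(F)\geq\nu(\varphi)+\mu(\varphi^c)-(2\lambda)^p>2\eps\osc\varphi.
\]
In particular, $F$ is not constant, so $\osc\varphi>0$. Take $f=(F-\inf\varphi)/\osc\varphi$.\qed

\subsubsection{Proof of Proposition~\ref{prop:basic}}

The constraint in \eqref{eq:weak} does not involve $\mu$, which gives the Lipschitz property. The two inequalities in Claim 1 follow from $\tilde\alpha(f)-\eps\leq\alpha(f)$ and from the choice $\beta=\alpha$.

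For Claim 2, cover $\cG$ by at most $e^k$ balls of radius $\eta$. For each unordered pair of centers $\mu_0,\nu_0$ with $w=\Wp^{2\eps}(\mu_0,\nu_0)>2\eta$, apply Lemma~\ref{lem:sep} with $\lambda=w/2-\eta$, and put both $f$ and $1-f$ in $\cF$. The critic $1-f$ serves for the reversed pair, and $|\cF|\leq e^{2k}$.

Let $\mu,\nu\in\cG$ have centers $\mu_0,\nu_0$, define $w$ as above, and let $D$ be the maximum in the claim. Suppose that $w>2D+4\eta$, so that $D+\eta<\lambda$. Applying \eqref{eq:weak} to $f$ and to $1-f$, we find $\beta$ and $\beta'$ with
\[
\Wp(\beta,\mu_0)\leq\lambda,\quad\beta(f)\geq\alpha(f)-\eps,\qquad\Wp(\beta',\nu_0)\leq\lambda,\quad\beta'(f)\leq\alpha(f)+\eps.
\]
This contradicts Lemma~\ref{lem:sep}. Hence $w\leq2D+4\eta$, and \eqref{eq:tri} gives $\Wp^{2\eps}(\mu,\nu)\leq w+2\eta\leq2D+6\eta$.\qed

\subsubsection{Proof of Theorem~\ref{thm:gamma}}

\begin{lemma}[Reduction to a conditional mean]\label{lem:info}
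If $|\cF|\leq e^k$, there is a discrete function $V$ of the clean sample such that the random measure $\alpha=\E[\hat\mu_n\mid V]$ satisfies
\[
\E\,\Wp^{0,\cF}(\hat\mu_n\|\mu)\leq2\,\E\,\Wp(\alpha,\mu)\qquad\text{and}\qquad\E\,\KL(\alpha\|\mu)\leq3k/n.
\]
\end{lemma}

\begin{proof}
For each critic, $\psi_f(y)=\inf\{\Wp(\beta,\mu):\beta(f)\geq y\}$ is nondecreasing in $y$. The variable $Z=\Wp^{0,\cF}(\hat\mu_n\|\mu)=\max_{f\in\cF}\psi_f(\hat\mu_n(f))$ is integrable by Proposition~\ref{prop:basic}. If $\E Z=0$, take $V$ constant. Otherwise, let $V=(f,\ell)$, where $f$ is the first maximizing critic in a fixed order and $\ell=\lfloor2Z/\E Z\rfloor$. Since $\E\ell\leq2$, comparison with a geometric law bounds the entropy of $\ell$ by $\log(27/4)<2$. Thus $H(V)\leq k+2\leq3k$.

On the event $V=(f,\ell)$, the number $\hat\mu_n(f)$ lies in the interval $\{y:\psi_f(y)\geq\ell\,\E Z/2\}$. So does its conditional mean $\alpha(f)$. Therefore
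\[
\Wp(\alpha,\mu)\geq\psi_f(\alpha(f))\geq\ell\,\E Z/2\geq Z-\E Z/2,
\]
and taking expectations proves the first bound. As $V$ is symmetric in the sample, $\alpha$ is the conditional law of each $X_i$ given $V$. Independence of the samples then yields
\[
n\,\E\,\KL(\alpha\|\mu)=\sum_{i=1}^nI(X_i;V)\leq I(X_1,\dots,X_n;V)\leq H(V).\qedhere
\]
\end{proof}

It remains to bound $\E\,\Wp(\alpha,\mu)$. Part (c) follows from Jensen's inequality, since $2\sqrt6<5$. For the other parts, note that conditioning reduces variance, so
\begin{equation}\label{eq:var}
\E\,|\alpha(\phi)-\mu(\phi)|^2\leq\mu(\phi^2)/n\qquad\text{for all }\phi\in L^2(\mu).
\end{equation}

\paragraph{Part (a):}
Assume that $Q_1<\infty$ and put $J=\lfloor\log_2k\rfloor$. For $0\leq j\leq J$, choose a set of at most $2^j$ points attaining $Q_{2^j}$ up to an error that we suppress and send to zero at the end. Let $X\sim\mu$, let $Y_j$ be a nearest point to $X$ in the $j$th set, and let $Y_{J+1}=X$. Write $\mu_j$ for the law of $Y_j$ and $P_j$ for the conditional law of $Y_j$ given $Y_{j+1}$. By Jensen's and Minkowski's inequalities, the cost $c_j(y)=\int\sd(y,z)^pP_j(y,dz)$ satisfies
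\begin{equation}\label{eq:cost}
\|c_j\|_{L^{r/p}(\mu_{j+1})}^{1/p}\leq\|\sd(Y_{j+1},Y_j)\|_{L^r}\leq2Q_{2^j}.
\end{equation}

Define signed measures by $\xi_{J+1}=\alpha-\mu$ and $\xi_j=\xi_{j+1}P_j$. They have total mass zero, so $\xi_0=0$. Move the positive and negative parts of $\xi_{j+1}$ by $P_j$, and then subtract the shared mass of their images. The triangle inequality gives
\[
\Wp(\xi_{j+1}^+,\xi_{j+1}^-)\leq2\Big(\int c_j\,d|\xi_{j+1}|\Big)^{1/p}+\Wp(\xi_j^+,\xi_j^-).
\]
Since $\Wp(\alpha,\mu)\leq\Wp(\xi_{J+1}^+,\xi_{J+1}^-)$, summation and Jensen's inequality show that
\begin{equation}\label{eq:chain}
\E\,\Wp(\alpha,\mu)\leq2\sum_{j=0}^J\Big(\int c_j\,g_{j+1}\,d\mu_{j+1}\Big)^{1/p},\qquad g_j=\frac{d\,\E|\xi_j|}{d\mu_j}.
\end{equation}
Here $0\leq g_j\leq2$, because $\E\alpha=\mu$.

We claim that $\mu_j(g_j^2)\leq12\cdot2^j/n$. For $j\leq J$ and an atom $y$ of $\mu_j$, let $\phi(x)$ be the probability that the kernels $P_J,\dots,P_j$, applied in turn, carry $x$ to $y$. Then $0\leq\phi\leq1$, $\mu(\phi)=\mu_j(\{y\})$, and $\xi_j(\{y\})=\alpha(\phi)-\mu(\phi)$. By \eqref{eq:var}, each of the at most $2^j$ atoms contributes at most $1/n$ to $\mu_j(g_j^2)$. For $j=J+1$, let $A=d\alpha/d\mu$, so that $\E A=1$ almost everywhere. Cauchy--Schwarz gives
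\[
g_{J+1}^2=(\E|A-1|)^2\leq\E(\sqrt A+1)^2\;\E(\sqrt A-1)^2\leq4\,\E(\sqrt A-1)^2.
\]
As $\int(\sqrt A-1)^2d\mu\leq\KL(\alpha\|\mu)$, we get $\mu(g_{J+1}^2)\leq12k/n$. This proves the claim.

The exponent conjugate to $r/p$ is $1/(p\tau)\in[2,\infty]$. The claim and the bound $g_j\leq2$ imply that $\|g_j\|_{L^{1/(p\tau)}(\mu_j)}\lesssim(2^j/n)^{p\tau}$. Apply H\"older's inequality and \eqref{eq:cost} to each term of \eqref{eq:chain}.

\paragraph{Part (b):}
It suffices to bound $\E\,\W_2(\alpha,\mu)$ on the cube, since the torus metric is smaller. Partition the cube into $m=\ell^d$ equal cells, where $\ell=\lceil k^{1/d}\rceil$, and set $\bar\alpha=\sum_C\alpha(C)\mu(\cdot\mid C)$. The uniform law on a cell satisfies a logarithmic Sobolev inequality with constant $O(\ell^{-2})$. By bounded perturbation \cite{HS}, so does $\mu(\cdot\mid C)$. The Otto--Villani theorem \cite{OV} in each cell and the chain rule for relative entropy give
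\[
\E\,\W_2(\alpha,\bar\alpha)^2\lesssim\ell^{-2}\,\E\sum_C\alpha(C)\,\KL\big(\alpha(\cdot\mid C)\,\|\,\mu(\cdot\mid C)\big)\leq\ell^{-2}\,\E\,\KL(\alpha\|\mu)\lesssim k^{1-2/d}/n.
\]

The random function $\bar\alpha-\mu$ has integral zero and lies in a fixed subspace of $L^2$ of dimension at most $m$. Its pairing with $\phi\in L^2$ is $\alpha(\bar\phi)-\mu(\bar\phi)$, where $\bar\phi$ is the cellwise $\mu$-average of $\phi$. By \eqref{eq:var}, its second-moment operator has norm at most $b/n$, and it has rank at most $m$. Let $\lambda_i\asymp i^{2/d}$ be the positive Neumann eigenvalues of the cube. Peyre's inequality \cite{Peyre} and Ky Fan's trace bound give
\[
\E\,\W_2(\bar\alpha,\mu)^2\leq4b\,\E\|\bar\alpha-\mu\|_{\dot H^{-1}}^2\leq\frac{4b^2}{n}\sum_{i=1}^m\frac1{\lambda_i}\lesssim k^{1-2/d}/n,
\]
where the last step uses $d\geq3$. The triangle inequality completes the proof.\qed

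\subsection{Proofs for Section~\ref{sec:robust}}\label{prf:robust}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Write $\hat\nu=\sT_k^\delta(\tilde\mu_n)$ and $Z=\Wp^{0,\cF}(\hat\mu_n\|\mu)$, and fix $\nu\in\cG$. By Claim 1 of Proposition~\ref{prop:basic}, the objective at $\nu$ is at most $Z+\Wp(\mu,\nu)$. The objective at $\hat\nu$ exceeds this by at most $\delta$. Claim 2 with $\alpha=\tilde\mu_n$ now gives
\[
\Wp^{2\eps}(\hat\nu,\nu)\leq2Z+2\Wp(\mu,\nu)+6\eta_k(\cG)+8\delta.
\]
By identifiability, $\Wp(\hat\nu,\mu)\leq\rho+K\,\Wp^{2\eps}(\hat\nu,\nu)+\Wp(\nu,\mu)$. These bounds hold for every action of the adversary, and $\E Z\leq\Gamma_{n,2k}(\mu)$. Take expectations and then the infimum over $\nu$.\qed

\subsubsection{Proof of Corollary~\ref{cor:concrete}}

For (a), define $r$ by $1/r=1/p-\tau$, so that $p<r\leq2p$ and $r<q$. Pierce's lemma \cite[Section 6]{GL} states that $Q_m\lesssim\sigma m^{-1/d}$ uniformly over $\cG_q(\sigma)$ when $r<q$. Since $\tau>1/d$, Theorem~\ref{thm:gamma}(a) gives $\Gamma_{n,2k}(\mu)\lesssim(k/n)^\tau k^{-1/d}$. Apply Theorem~\ref{thm:main} with $k=n^{\gamma\tau/(1+\gamma(\tau-1/d))}$ and let $\delta\to0$.

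For (b), the same bound on $\Gamma_{n,2k}$ holds with $\tau=1/(2p)$. Fix $R>R_{p,m}(\cG,0)$, and consider $N$ members of $\cG$ at mutual distances greater than $4R$. By Markov's inequality, the true member can be identified from $m$ clean samples with probability at least $1/2$. Each member has relative entropy at most $\log b$ with respect to the uniform law, so Fano's inequality gives $\log N\leq2(m\log b+\log2)$. Call the right side $k$. A maximal separated set is a cover, so $\eta_k(\cG)\leq4R$. Apply Theorem~\ref{thm:main} with this $k\lesssim m$.\qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}

We first record two standard reductions. Write $\Ham$ for Hamming distance.

\begin{lemma}\label{lem:lower}\leavevmode
\begin{enumerate}
\item[(i)] If $\mu,\nu\in\cG$ and $\|\mu-\nu\|_\tv\leq\eps/2$, then $R_{p,n}(\cG,\eps)\geq\Wp(\mu,\nu)/4$.
\item[(ii)] Suppose that $\Wp(\mu_v,\mu_{v'})\geq D\Ham(v,v')/m$ for all $v,v'\in\{\pm1\}^m$, and that the laws of the observation under neighboring $v,v'$ have relative entropy at most $1/2$. Then every estimator of $\mu_v$ has risk at least $D/8$, on average over $v$.
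\end{enumerate}
\end{lemma}

\begin{proof}
For (i), couple $n$ samples from $\mu$ to $n$ samples from $\nu$ by independent maximal couplings. With probability at least $1/2$, they differ in at most $\eps n$ places. On that event the adversary can turn the first sample into the second, and the two errors sum to at least $\Wp(\mu,\nu)$. For (ii), round the estimate to a nearest $\mu_{\hat v}$, which at most doubles its error. Assouad's lemma \cite{Tsybakov} and Pinsker's inequality give $\E\Ham(\hat v,v)\geq m/4$ for uniform $v$.
\end{proof}

For $m\leq n$, take $2m$ points $x_1^\pm,\dots,x_m^\pm$ at mutual distances at least $h>0$, and set
\[
\theta=\tfrac14\sqrt{m/n},\qquad\kappa_v=\frac1{2m}\sum_{i=1}^m\Big[(1+\theta v_i)\delta_{x_i^+}+(1-\theta v_i)\delta_{x_i^-}\Big].
\]
Each disagreement between $v$ and $v'$ forces mass $\theta/m$ to move by at least $h$. Hence
\begin{equation}\label{eq:ham}
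\Wp(\kappa_v,\kappa_{v'})\geq h\big(\theta\Ham(v,v')/m\big)^{1/p}\geq h\,\theta^{1/p}\Ham(v,v')/m.
\end{equation}
For neighbors, $n\KL(\kappa_v\|\kappa_{v'})=\frac{n\theta}m\log\frac{1+\theta}{1-\theta}\leq3/16$.

\paragraph{Part (b):}
The family $\{\kappa_v\}$ has $2^m\leq e^k$ members when $m\leq k$. Lemma~\ref{lem:lower}(ii) with $h=\sep_m$ gives the lower bound of order $M$. Lemma~\ref{lem:lower}(i), applied to $\delta_x$ and $(1-\eps/2)\delta_x+(\eps/2)\delta_y$ with $\sd(x,y)=\diam(\cX)$, gives the other term. For the upper bound, a maximal set with mutual distances greater than $\sep_m$ has fewer than $2m$ points. Thus $Q_{2m}\leq\sep_m$, and also $Q_1\leq\sep_1$. Theorem~\ref{thm:gamma}(a) with $r=2p$ gives $\Gamma_{n,2k}(\mu)\lesssim M\log(2k)$. Apply Theorem~\ref{thm:main} with $\eta_k(\cG)=0$.

\paragraph{Part (a):}
Take $m=\lceil n^{\gamma a}\rceil$, which is at most $n$ because $\gamma\leq d$. Place the points in $[0,1/3]^d$ with $h\asymp m^{-1/d}$ and $|x_i^+-x_i^-|\lesssim h$. The definition of $a$ gives
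\[
h\,\theta^{1/p}\asymp n^{-a}\asymp m^{-1/\gamma}.
\]
We attach to each hypothesis an atom that identifies it, a device used for TV loss in \cite{BBKL}. Choose distinct tags $z_v$ in a subset of $[1/2,2/3]^d$ of diameter at most $m^{-1/\gamma}$, and let $z_*=(1,\dots,1)$. Fix one sign vector $v_*$, and let $\cG$ consist of
\[
\mu_v=(1-\tfrac\eps2)\kappa_v+\tfrac\eps2\delta_{z_v}\quad(v\in\{\pm1\}^m),\qquad\mu_*=(1-\tfrac\eps2)\kappa_{v_*}+\tfrac\eps2\delta_{z_*}.
\]
The family $\{\mu_v\}$ has diameter $O(m^{-1/\gamma})$. For $k<2m$, two balls therefore give $\eta_k(\cG)\lesssim k^{-1/\gamma}$. For $k\geq2m$, we have $\eta_k(\cG)=0$. A clean sample contains the tag except with probability at most $e^{-n\eps/2}$, which proves the bound on $R_{p,n}(\cG,0)$.

The upper bound on $R_{p,n}(\cG,\eps)$ is Corollary~\ref{cor:concrete}(a) with $\tau=1/(2p)$ and $\rho\lesssim\eps^{1/p}$. Lemma~\ref{lem:lower}(i) for $\mu_*$ and $\mu_{v_*}$ gives the lower bound of order $\eps^{1/p}$. For the remaining term, let the adversary replace all tags by $z_*$ whenever there are at most $\eps n$ of them. This event has probability at least $1/2$. The law of the set of tagged indices does not depend on $v$. Given any such set of size at most $\eps n$, the observation amounts to at most $n$ independent samples from $\kappa_v$. The bound \eqref{eq:ham} holds for the $\mu_v$ up to a constant factor, by the same argument. Lemma~\ref{lem:lower}(ii), applied conditionally, gives risk $\gtrsim h\theta^{1/p}\asymp n^{-a}$.\qed

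\subsubsection{Proof of Theorem~\ref{thm:smooth}}

Fix a smooth radial function $\chi$ that equals $1$ for $|\xi|\leq1/2$ and $0$ for $|\xi|\geq1$. Let $S_j$ be the Fourier multiplier $\chi(2^{-j}\xi)$ on $\T^d$, and let $\Delta_j=S_{j+1}-S_j$ for $j\geq0$. These operators are uniformly bounded on every $L^q$ and on measures. For mean-zero $u$, we have $\|u\|_{B^s_{r,\infty}}=\sup_j2^{js}\|\Delta_ju\|_r$. Bernstein's inequality gives $\|\Delta_jf\|_\infty\lesssim2^{-jt}$ on $\cB$, so its members are uniformly bounded.

For $1<p<\infty$ with conjugate $p'$ and mean-zero $u$, the Littlewood--Paley theorem \cite[Chapter 3]{ST} gives
\begin{equation}\label{eq:LP}
\|u\|_*:=\sup_{\|\nabla\phi\|_{p'}\leq1}\int\phi\,u\ \asymp\ \Big\|\Big(\sum_{j\geq0}4^{-j}|\Delta_ju|^2\Big)^{1/2}\Big\|_p.
\end{equation}
We also use the standard comparisons between $\Wp$ and this norm (see \cite[Section 5.5.2]{Santambrogio} and \cite[Section 3]{NWB}). For nonnegative $f,g$ of equal mass,
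\begin{equation}\label{eq:compare}
\Wp(f,g)\lesssim\|f-g\|_*\ \text{ if }f,g\geq\tfrac12,\qquad\|f-g\|_*\lesssim\Wp(f,g)\ \text{ if }f,g\lesssim1.
\end{equation}

\begin{lemma}[Smoothness limits the effect of outliers]\label{lem:clip}
Let $p>1$ and $f,g\in\cB$. Suppose that $f-g=\zeta+w$, where $\zeta$ has mean zero and $\|\zeta\|_1\lesssim\eps$. Then $\Wp(f,g)\lesssim\omega_p(\eps)+\|w\|_*$.
\end{lemma}

\begin{proof}
We may assume that $\eps>0$. Put $u=f-g$ and choose $h=2^{-J}$ with $J\geq1$ and $h^{t+d}\asymp\eps$. Let $|x|$ denote distance to the origin in $\T^d$. Integration in polar coordinates shows that
\begin{equation}\label{eq:omega}
\omega_p(\eps)\asymp\eps\,\big\|(h+|x|)^{1-d}\big\|_p\gtrsim\eps\,h^{1-d+d/p}.
\end{equation}
By \eqref{eq:compare}, it suffices to bound the square function in \eqref{eq:LP}.

For $j\leq J-2$ we have $\Delta_ju=\Delta_jS_Ju$. These terms therefore contribute at most a constant times
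\[
\|S_Ju\|_*\leq\|S_J\zeta\|_*+\|S_Jw\|_*\lesssim\eps\,\|S_J(\delta_0-1)\|_*+\|w\|_*,
\]
where we used translation invariance of the norm. The kernel of $\Delta_jS_J$ vanishes for $j>J$ and is otherwise $O\big(2^{jd}(1+2^j|x|)^{-d-1}\big)$. So the square function of $S_J(\delta_0-1)$ is bounded by a constant times
\[
\sum_{j\leq J}2^{j(d-1)}(1+2^j|x|)^{-d-1}\lesssim(h+|x|)^{1-d}.
\]
By \eqref{eq:omega}, the low frequencies contribute $O(\omega_p(\eps)+\|w\|_*)$.

For $j\geq J-1$, use the pointwise bound
\[
|\Delta_ju|\leq|\Delta_jw|+\min\{C2^{-jt},|\Delta_j\zeta|\}.
\]
The first terms contribute $O(\|w\|_*)$ by \eqref{eq:LP}. The minimum has $L^1$ norm $O(\eps)$, and hence $L^p$ norm $O(\eps^{1/p}2^{-jt(1-1/p)})$. Multiplying by $2^{-j}$ and summing gives
$\eps^{1/p}h^{1+t-t/p}\asymp\eps\,h^{1-d+d/p}\lesssim\omega_p(\eps)$.
\end{proof}

\paragraph{Upper bound for $p\leq2$:}
Suppose first that $p>1$. Given $f,g\in\cB$, let $f_-\leq f$ and $g_-\leq g$ be optimal for $\Wp^{2\eps}(f,g)$. Apply Lemma~\ref{lem:clip} with $w=f_--g_-$ and $\zeta=f-g-w$. By \eqref{eq:compare}, $\|w\|_*\lesssim\Wp^{2\eps}(f,g)$. Thus $\cB$ is identifiable with $\rho\lesssim\omega_p(\eps)$ and $K\lesssim1$. The same holds for $p=1$ because $\T^d$ is bounded.

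The embedding of $B^s_{2,\infty}$ into $H^{-1}$ has entropy numbers of order $k^{-(s+1)/d}$ \cite[Section 3.3]{ET}. Moving the centers of a cover into $\cB$ and using \eqref{eq:compare} for $\W_2$, we obtain $\eta_k(\cB)\lesssim k^{-(s+1)/d}$. Theorems~\ref{thm:gamma}(b) and~\ref{thm:main} bound the risk by a constant times
\[
\omega_p(\eps)+k^{-(s+1)/d}+(k/n)^{1/2}k^{-1/d}+\delta.
\]
The stated choices of $k$ and $\delta$ give the result.

\paragraph{Upper bound for $p>2$:}
Take $2^I\asymp n^{1/(2s+d)}$. Let $\hat f\in\cB$ and a probability measure $\beta$ minimize $\|S_I\beta-\hat f\|_*$ up to $1/n$, subject to $\|\beta-\tilde\mu_n\|_\tv\leq\eps$. If $f$ is the true density, then the pair $(f,\hat\mu_n)$ is feasible, with value $Z=\|S_I\hat\mu_n-f\|_*$. Hence
\[
\hat f-f=S_I(\beta-\hat\mu_n)+w,\qquad\|S_I(\beta-\hat\mu_n)\|_1\lesssim\eps,\qquad\|w\|_*\leq2Z+1/n.
\]
Since $f$ is bounded, Rosenthal's inequality gives $\E\|\Delta_j(\hat\mu_n-f)\|_p\lesssim(2^{jd}/n)^{1/2}$ whenever $2^{jd}\lesssim n$. Using $r\geq p$ and $d\geq3$, we find that
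\[
\E Z\lesssim\sum_{j<I}2^{-j}(2^{jd}/n)^{1/2}+\sum_{j\geq I}2^{-j(s+1)}\lesssim n^{-\frac{s+1}{2s+d}}.
\]
Lemma~\ref{lem:clip} completes the upper bound.

\paragraph{Lower bound in $n$:}
We use the standard construction, as in \cite{NWB}. Let $\psi\neq0$ be smooth, with mean zero and compact support in $(0,1)^d$. Divide $\T^d$ into cubes of side $h\asymp n^{-1/(2s+d)}$ with corners $x_i$, and put $\psi_i=\psi((\cdot-x_i)/h)$. For a small constant $c$, the densities $f_v=1+ch^s\sum_iv_i\psi_i$ lie in $\cB$, and neighbors satisfy $n\KL(f_v\|f_{v'})\leq1/2$. The function $h\sum_i(v_i-v_i')\psi_i$ has bounded Lipschitz constant. Testing against it gives $\Wp(f_v,f_{v'})\geq\W_1(f_v,f_{v'})\gtrsim h^{s+1+d}\Ham(v,v')$. Lemma~\ref{lem:lower}(ii) yields risk $\gtrsim h^{s+1}$.

\paragraph{Lower bound in $\eps$:}
Now let $\psi$ be a smooth probability density supported in $\{|x|\leq1/4\}$. Put $h=\eps^{1/(t+d)}$, $\psi_h=h^{-d}\psi(\cdot/h)$, and $g=1+c\eps(\psi_h-1)$. By scaling, $\|\psi_h-1\|_{B^s_{r,\infty}}\lesssim h^{-(t+d)}$. For small $c$, we therefore have $g\in\cB$ and $\|g-1\|_\tv\leq\eps/2$. By Lemma~\ref{lem:lower}(i), it suffices to show that $\Wp(g,1)\gtrsim\omega_p(\eps)$.

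First, $\Wp(g,1)\geq\W_1(g,1)=c\eps\,\W_1(\psi_h,1)\gtrsim\eps$. This settles the case $p<d/(d-1)$, and also the case where $\eps$ is bounded away from zero. Otherwise $h$ is small, and \eqref{eq:compare} gives $\Wp(g,1)\gtrsim\eps\|\psi_h-1\|_*$. If $p>d/(d-1)$, the function $\phi=(1-|x|/h)_+$ satisfies
\[
\int\phi\,(\psi_h-1)\gtrsim1,\qquad\|\nabla\phi\|_{p'}\asymp h^{d-1-d/p}.
\]
If $p=d/(d-1)$, then $p'=d$, and $\phi=-\log(h+|x|)$ satisfies
\[
\int\phi\,(\psi_h-1)\gtrsim\log(1/h),\qquad\|\nabla\phi\|_{d}\asymp\log^{1/d}(1/h).
\]
In both cases the ratio of the two quantities is $\gtrsim\omega_p(\eps)/\eps$.\qed

\section{Concluding Remarks}

Restricting POT to one critic for each pair in a net keeps its robustness and replaces the plug-in error by a term that reflects the size of the family. The resulting bound is optimal in the worst case for each entropy exponent on the cube when $d>2p$, and it gives the exact rate for smooth densities when $p\leq2$. We do not claim that it is tight for every individual family. Our results are also statistical only, since the critic family can be exponentially large. It remains open to characterize the robust risk of an arbitrary family, and to attain \eqref{eq:intro} efficiently for structured ones.

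\end{document}
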